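\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=27mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}[1]{L^{#1}_{\mathcal F}(\mathcal E)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\Large Conditional convex risk measures with optimal portfolios\\
in every market are locally of finite rank}
\author{Claude}
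\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
Conditional variance attains its minimum over the returns with a given feasible conditional mean in every closed module of conditionally square integrable payoffs. We determine which conditional convex risk measures on $\LL p$, $1\le p<\infty$, share this property. A market is a closed submodule that contains the constants and is priced by a strictly positive kernel. We prove that the mean--risk problem has a solution in every market, whenever its value is finite, if and only if this holds in finitely generated markets and the risk measure is locally of finite rank, that is, locally a function of finitely many conditional expectations. For $p>1$ the failure is much stronger. If the risk measure is nowhere of finite rank, then for every nowhere risk--neutral kernel and every $\varepsilon>0$ there is a market with a finite frontier in which no target at least $\varepsilon$ above the risk--free return has an optimal portfolio. This covers the conditional entropic, monotone mean--variance and expected shortfall risk measures when the model space is nowhere finitely generated. Finally, for $p>1$ we construct markets, one of them generated by a single stock, in which every risky return is strictly stochastically dominated by another return.

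\section{Introduction}

Markowitz's theory \cite{M52} does not depend on the number of assets. On any nonempty closed affine set of square integrable returns with a given mean, variance has a unique minimizer. Hansen and Richard \cite{HR87} extended this fact to investors who hold information, described by a $\sigma$--algebra $\F$. Payoffs then form a closed module over the $\F$--measurable random variables, and variance is replaced by conditional variance. Infinitely generated payoff modules arise as soon as one allows infinitely many assets, a full range of options or continuous trading.

Variance is not monotone, and convex risk measures \cite{FS11} are the standard replacement. Filipovi\'c, Kupper and Vogelpoth \cite{FKV09,FKV12} placed their conditional versions on the modules $\LL p$. The analytic basis is the random convex analysis developed by Guo and his coauthors; see \cite{Guo10} and the survey in \cite{Guo19}.

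Guo \cite{Guo19} asked what remains of the existence theorem of \cite{HR87} when conditional variance is replaced by a conditional convex risk measure. He showed by examples that the entropic risk measure and the monotone mean--variance of \cite{MMRT09} need not be coercive on the Markowitz constraint set. He then proved existence after intersecting this set with a random ball, and noted that a satisfactory existence theory was lacking \cite[Remark 4.17]{Guo19}. Coercivity is only a sufficient condition, so his examples leave open whether the ball is needed, and whether a better choice of risk measure would make it unnecessary.

With finitely many assets and trivial $\F$, the known results are largely positive. See Jin, Markowitz and Zhou \cite{JMZ06} for downside risk, and Baes, Koch--Medina and Munari \cite{BKM20} for eligible assets. Herdegen and Khan \cite{HK} proved existence under weak sensitivity to large losses, and characterized the convex risk measures that are suitable for portfolio selection in all arbitrage--free markets with finitely many assets. Their question is the closest to ours. In complete continuous--time markets, nonexistence was proved for downside risk by Jin, Yan and Zhou \cite{JYZ05}, and related results for weighted value at risk are due to He, Jin and Zhou \cite{HJZ15}. These negative results concern particular law invariant criteria in a particular class of markets.

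The purpose of this paper is to settle the question for all conditional convex risk measures. We assume no law invariance, smoothness, finiteness or separability. Say that $\rho$ has finite rank if $\rho(x)$ is determined by finitely many quantities $E[\zeta_ix\,|\,\F]$. Theorem \ref{main} states, for $1\le p<\infty$, that finite optimal values are attained in every market if and only if they are attained in every finitely generated market and $\rho$ is locally of finite rank. We know of no earlier version of this result, even for trivial $\F$. On an infinite dimensional $L^p$ it excludes every lower semicontinuous convex risk measure that satisfies the sensitivity condition of \cite{HK}.

For $p>1$ and $\rho$ nowhere of finite rank, Theorem \ref{strong} gives more. Given any nowhere risk--neutral pricing kernel and any $\varepsilon>0$, it produces one market in which all targets at least $\varepsilon$ above the risk--free return fail at once, although the frontier is finite and rises at least linearly there. If $\rho$ is also strictly risk averse, then for a suitable kernel arbitrarily close to $1$, all targets other than the risk--free return fail. For law invariant criteria and $p>1$, the market can even be chosen independently of the criterion, and convexity is not needed (Theorems \ref{codim} and \ref{stock}). Throughout, payoffs must belong to the model space, as in \cite{HR87,Guo19}. A wider class of strategies can restore existence for a particular criterion; see \cite{C20} for monotone mean--variance.

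The main proof has two parts. First we choose a dual functional at random and show that the optimizers for all of its nonzero multiples form a set of dimension at most three, in any number of suitable coordinates. This uses Minty's parametrization of monotone sets \cite{Min62}, in the spirit of Zaj\'{\i}\v cek's work on singular points of convex functions \cite{Z79}. Then a gliding hump construction gives a closed submodule that avoids this set but leaves every optimal value unchanged. The humps are large gains on rare events, a device familiar from \cite{JYZ05}. The results on law invariant criteria build on Dybvig's rearrangement principle \cite{D88}; see \cite{BS} for cost efficiency in incomplete markets.

Section \ref{s2} collects tools. Section \ref{s3} introduces rank and constructs the submodule. Section \ref{s4} proves the main theorems and returns to the problem with a ball. Section \ref{s5} treats law invariant criteria.

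\section{Some tools from random functional analysis}\label{s2}

Let $(\Omega,\mathcal E,P)$ be a complete probability space and $\F\subset\mathcal E$ a $\sigma$--algebra which, without loss of generality, contains the null sets. We write $L^0$ for the real $\F$--measurable random variables modulo null sets, $L^0_+$ and $L^0_{++}$ for the nonnegative and the strictly positive ones, and $\bigvee$, $\bigwedge$ for essential suprema and infima. All relations between random variables, including strict inequalities, are meant almost surely. The Euclidean norm is $|\cdot|$.

Let $1\le p<\infty$ and let $q$ be the conjugate exponent. Put
\[
\|x\|_p=E[|x|^p\,|\,\F]^{1/p},\qquad \ip{\zeta}{x}=E[\zeta x\,|\,\F],
\]
and let $\|x\|_\infty$ be the least $\F$--measurable majorant of $|x|$. The $\mathcal E$--measurable $x$ with $\|x\|_p\in L^0$ form the complete random normed module $\LL p$. We use the $(\varepsilon,\lambda)$--topology, in which $x_n\to x$ means $\|x_n-x\|_p\to0$ in probability. The centered elements are
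\[
X=\{x\in\LL p:E[x\,|\,\F]=0\},\qquad Y=\{\zeta\in\LL q:E[\zeta\,|\,\F]=0\}.
\]
A family $\zeta_1,\dots,\zeta_k$ is \emph{free} if $\sum a_i\zeta_i=0$ with $a_i\in L^0$ forces all $a_i=0$. A sequence is free if its finite subfamilies are. We call the model space \emph{nowhere finitely generated} if $X$ contains free families of every finite size. For trivial $\F$ this means $\dim L^p=\infty$.

A set is \emph{$\sigma$--stable} if it contains $\sum I_{B_n}x_n$ whenever it contains all $x_n$ and $(B_n)$ is a partition in $\F$. Closed submodules are $\sigma$--stable. An $L^0$--convex function $f$ is local: $f(x)=f(x')$ on $B\in\F$ if $x=x'$ on $B$.

We use two routine arguments. The first is \emph{pasting}. If at almost every $\omega$ some member of a sequence satisfies a local $\F$--measurable condition, then selecting the first such member gives one element that satisfies it almost surely. In particular, a finite infimum of a local function over a $\sigma$--stable set is attained up to any error in $L^0_{++}$. The second is \emph{exhaustion}: the essential union or intersection of a family in $\F$ is realized by a countable subfamily.

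\begin{proposition}\label{known}
The following statements hold.
\begin{enumerate}[(1)]
\item The continuous $L^0$--linear maps $\LL p\to L^0$ are the maps $\ip{\zeta}{\cdot}$ with $\zeta\in\LL q$. Hence those on $X$ are given by the elements of $Y$.
\item A proper lower semicontinuous $L^0$--convex function on a random normed module equals its biconjugate.
\item Let $m:(L^0)^d\to L^0$ be $L^0$--convex with $|m(\tau)-m(\tau')|\le K|\tau-\tau'|$ for some $K\in L^0_+$. Then $m$ has a subgradient in $(L^0)^d$ at every point.
\item Let $H$ be a nonempty closed $L^0$--convex subset of a complete random normed module. If every continuous $L^0$--linear functional attains its supremum on $H$, then every decreasing sequence of nonempty closed $L^0$--convex subsets of $H$ has a common point.
\item A $\sigma$--stable submodule of $(L^0)^d$ is finitely generated. An almost surely bounded sequence in $(L^0)^d$ converges almost surely along some increasing sequence of $\F$--measurable indices.
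\item Let $(T,\mathcal T)$ be a measurable space and $Z$ a Polish space. The projection to $T$ of a set in $\mathcal T\otimes\mathcal B(Z)$ belongs to the completion of $\mathcal T$ under every $\sigma$--finite measure.
\end{enumerate}
\end{proposition}

For (1)--(3) and their original sources see Proposition 3.1, Theorem 2.22, and Corollary 2.28 with Theorem 2.30 in \cite{Guo19}. Statement (4) is the random James theorem of \cite{GZWW21}, also stated in \cite[Proposition 4.14]{Guo19}. For (5) see \cite{CKV15}, and for (6) see \cite[Theorem III.23]{CV77}.

\begin{lemma}\label{gram}
\begin{enumerate}[(1)]
\item Let $\zeta_1,\dots,\zeta_k\in Y$ and $Tx=(\ip{\zeta_i}{x})_{i\le k}$. Then $T(X)$ is closed, and it equals $(L^0)^k$ if the family is free. There are an $L^0$--linear map $J:T(X)\to X$ and $K\in L^0_{++}$ with $TJ\tau=\tau$ and, pointwise, $|J\tau|\le K|\tau|$.
\item Every finitely generated submodule of $\LL p$ is closed.
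\end{enumerate}
\end{lemma}

\begin{proof}
For a column $\zeta$ of elements of $\LL1$, put $\hat\zeta=\zeta/(1+|\zeta|)$ and $\Sigma=E[\zeta\hat\zeta^{\top}\,|\,\F]$. For $a\in(L^0)^k$ we have $a^\top\Sigma a=E[(a\cdot\zeta)^2/(1+|\zeta|)\,|\,\F]$. Thus $\Sigma a=0$ if and only if $a\cdot\zeta=0$. Let $\Sigma^+$ be the Moore--Penrose inverse and $\Pi=\Sigma\Sigma^+$. Applying the equivalence to the columns of $I-\Pi$ gives $\Pi\zeta=\zeta$, and $\Pi=I$ if the family is free.

For (1), put $J\tau=\Sigma^+\tau\cdot(\hat\zeta-E[\hat\zeta\,|\,\F])$ and $K=1+2\|\Sigma^+\|$. Then $TJ=\Pi$ and $\Pi T=T$, so $T(X)$ is the range of $\Pi$. For (2), the map $x\mapsto\Sigma^+E[\hat\zeta x\,|\,\F]\cdot\zeta$ is a continuous projection onto the submodule generated by the entries of $\zeta$.
\end{proof}

\begin{lemma}\label{small}
If $Y$ contains a free sequence, there are $A_n\in\mathcal E$ with $0<P(A_n\,|\,\F)\le2^{-n}$.
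\end{lemma}

\begin{proof}
Take a free column $\zeta$ of length $k=2^n$, with regular conditional law $\nu_\omega$. The matrix $\Sigma$ above is invertible, so the support of $\nu_\omega$ spans $\R^k$ and has at least $k$ points. Hence some rational ball has $\nu_\omega$--measure in $(0,1/k]$. Let $O(\omega)$ be the first such ball in a fixed enumeration, and put $A_n=\{\omega:\zeta(\omega)\in O(\omega)\}$.
\end{proof}

The next lemma is the classical construction, going back to Valadier, of the essential closure of a family of random elements.

\begin{lemma}\label{support}
Let $Z$ be Polish, and consider any family of pairs $(B,z)$ with $B\in\F$ and $z:\Omega\to Z$ $\F$--measurable. There is a countable subfamily $(B_j,z_j)$ such that the sets
\[
\Lambda(\omega)=\overline{\{z_j(\omega):\omega\in B_j\}}
\]
satisfy $z\in\Lambda$ almost surely on $B$, for every pair of the family. The graph of $\Lambda$ belongs to $\F\otimes\mathcal B(Z)$.
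\end{lemma}

\begin{proof}
For each $O$ in a countable base of $Z$, choose countably many pairs that realize the essential union of the sets $B\cap(z\in O)$. All these pairs together form the required subfamily. The graph is the zero set of the measurable function $(\omega,z)\mapsto\inf\{d(z,z_j(\omega)):\omega\in B_j\}$.
\end{proof}

\section{On the rank of conditional convex risk measures}\label{s3}

\begin{definition}[\cite{FKV12,Guo19}]
A \emph{conditional convex risk measure} is a lower semicontinuous $L^0$--convex map $\rho$ from $\LL p$ to the $(-\infty,+\infty]$--valued $\F$--measurable random variables such that $\rho(x)\le\rho(x')$ for $x\ge x'$, and $\rho(x+c)=\rho(x)-c$ for $c\in L^0$. We include the usual normalization $\rho(0)=0$ in the definition.
\end{definition}

In Sections \ref{s3} and \ref{s4}, $\rho$ denotes such a map. Monotonicity and cash invariance give
\begin{equation}\label{lip}
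\rho(x+h)\le\rho(x)+c\qquad\text{if }h\ge-c,\ c\in L^0 .
\end{equation}
For $u\in Y$ put $\alpha(u)=\bigvee_{x\in X}(\ip ux-\rho(x))\ge0$, and let $C=\{u\in Y:\alpha(u)\in L^0\}$. By Proposition \ref{known}(1),(2) and pasting, $C$ is nonempty and $\sigma$--stable, and
\begin{equation}\label{dual}
\rho(x)=\bigvee_{u\in C}(\ip ux-\alpha(u)),\qquad x\in X.
\end{equation}
Every $u\in C$ satisfies $u\le1$. Indeed, for $A=(u>1)$ and $h=I_A-P(A\,|\,\F)$ we have $n\ip uh-\alpha(u)\le\rho(nh)\le nP(A\,|\,\F)$ for all $n$. Hence $E[(u-1)I_A\,|\,\F]\le0$.

\begin{definition}
We say that $\rho$ has \emph{finite rank on} $B\in\F$ if there are $\zeta_1,\dots,\zeta_k\in\LL q$ such that $\rho(x)=\rho(x')$ on $B$ whenever $\ip{\zeta_i}{x}=\ip{\zeta_i}{x'}$ for all $i$. It is \emph{locally of finite rank} if countably many such sets $B$ cover $\Omega$. It is \emph{nowhere of finite rank} if every such $B$ is null.
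\end{definition}

Call $\rho$ \emph{strictly risk averse} if $\rho(x)>0$ on $(\|x\|_p>0)$ for every $x\in X$. Call it \emph{sensitive} if $\bigvee_n\rho(nx)>0$ on $(\|x\|_p>0)$ for every $x\in X$. The second, weaker property is the conditional form of the weak sensitivity to large losses of \cite{HK}.

\begin{proposition}\label{sensitive}
If the model space is nowhere finitely generated, then every sensitive $\rho$ is nowhere of finite rank.
\end{proposition}

\begin{proof}
Suppose $\zeta_1,\dots,\zeta_k$ determine $\rho$ on $B$, and take a free family $x_1,\dots,x_{k+1}$ in $X$. Choose a measurable unit vector $a$ in the kernel of the matrix $(\ip{\zeta_i}{x_j})$. Then $x=\sum a_jx_j$ satisfies $\|x\|_p>0$, while $\rho(nx)=0$ on $B$ for all $n$. So $B$ is null.
\end{proof}

\begin{example}
The conditional entropic risk measure $\gamma^{-1}\ln E[e^{-\gamma x}\,|\,\F]$ is strictly risk averse by Jensen's inequality. So is conditional expected shortfall at a level in $(0,1)$, because a lower tail mean of a nondegenerate law is below its mean. For the conditional monotone mean--variance $V_\beta$ on $\LL2$, \cite[Theorem 3.10]{Guo19} gives $k_x\in L^0$ with
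\[
V_\beta(x)+E[x\,|\,\F]=E[(x-k_x)^+\,|\,\F]+\tfrac\beta2\operatorname{Var}[x\wedge k_x\,|\,\F].
\]
Hence $V_\beta$ is strictly risk averse too.
\end{example}

\begin{lemma}\label{free}
If $\rho$ is nowhere of finite rank, then every finite free family in $Y$, possibly empty, remains free after adjoining a suitable element of $C$.
\end{lemma}

\begin{proof}
Let $H$ be the submodule generated by the family. For $u\in C$ let $B_u$ be the largest set in $\F$ with $I_{B_u}u\in H$. It exists by exhaustion, since $H$ is $\sigma$--stable. By exhaustion and pasting in $C$, there is $u\in C$ such that $B_u$ is the essential intersection of all these sets. Then $I_{B_u}C\subset H$. By \eqref{dual} and cash invariance, the family and the constant $1$ determine $\rho$ on $B_u$. So $B_u$ is null, which means that the enlarged family is free.
\end{proof}

We need the following strong form of noncoercivity.

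\begin{definition}
We say that $\rho$ has \emph{property} (U) if for all $\zeta_1,\dots,\zeta_k\in Y$ and $r\in L^0_{++}$ there is $\ell\in X$ with
\[
\rho(\ell)\le1,\qquad|\ip{\zeta_i}{\ell}|\le1\quad(i\le k),\qquad\|\ell\|_p\ge r .
\]
\end{definition}

\begin{lemma}\label{Up}
If $p>1$ and $\rho$ is nowhere of finite rank, then $\rho$ has property {\rm(U)}.
\end{lemma}

\begin{proof}
Lemmas \ref{free} and \ref{small} give sets $A_n$ with $0<a_n:=P(A_n\,|\,\F)\le2^{-n}$. Put $h_n=2ra_n^{-1/p}(I_{A_n}-a_n)\in X$. By \eqref{lip} and H\"older's inequality,
\[
\rho(h_n)\le2ra_n^{1/q},\qquad
|\ip{\zeta_i}{h_n}|\le2r\|\zeta_iI_{A_n}\|_q,\qquad
\|h_n\|_p\ge2r(1-a_n^{1/q}).
\]
The Borel--Cantelli lemma gives $I_{A_n}\to0$. Since $q<\infty$, conditional dominated convergence gives $\|\zeta_iI_{A_n}\|_q\to0$. Pasting the $h_n$ yields $\ell$.
\end{proof}

We say that $\zeta\in Y$ \emph{supports $\rho$ at $x\in X$ on $B\in\F$} if, on $B$, we have $\rho(x)<\infty$ and $\rho(x')\ge\rho(x)+\ip{\zeta}{x'-x}$ for every $x'\in X$. If also $\zeta'$ supports $\rho$ at $x'$ on $B'$, then adding the two inequalities gives
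\begin{equation}\label{mono}
\ip{\zeta-\zeta'}{x-x'}\ge0\quad\text{on }B\cap B'.
\end{equation}
The next proposition shows that, for a well chosen $u$, few points are supported by the functionals $\lambda u+\mu v$ with $\lambda\ne0$. The important feature is that the exponent in (b) does not depend on $N$.

\begin{proposition}\label{thin}
Let $\rho$ be nowhere of finite rank, and let $v\in Y$ satisfy $\|v\|_q>0$. There are $u\in C$ with $(u,v)$ free, a free sequence $(g_i)$ in $Y$, and possibly empty compact sets $\Gamma_{N,k}(\omega)\subset\R^N$, $N,k\ge1$, with the following properties. Here $T_Nx=(\ip{g_i}{x})_{i\le N}$.
\begin{enumerate}[(a)]
\item The maps $\omega\mapsto\operatorname{dist}(z,\Gamma_{N,k}(\omega))$ are $\F$--measurable. The sets increase with $k$, and deleting the last coordinate maps $\Gamma_{N+1,k}$ into $\Gamma_{N,k}$.
\item Almost surely, each $\Gamma_{N,k}$ is covered by $O(\delta^{-3})$ balls of radius $\delta$ as $\delta\to0$.
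\item Let $\lambda,\mu\in L^0$, and let $\lambda u+\mu v$ support $\rho$ at $x$ on $B$. For almost every $\omega\in B\cap(\lambda\ne0)$ there is $k$ such that $T_Nx(\omega)\in\Gamma_{N,k}(\omega)$ for all $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a cube in $C$.} By Lemma \ref{free} there are $u_0,u_1,\dots\in C$ such that $v,u_0,u_1,\dots$ is free. By Lemma \ref{gram} there is $b\in X$ with $\ip vb=0$ and $\ip{u_0}{b}=1$. For $i\ge1$ put $g_i=\beta_i(u_i-u_0)$, where $\beta_i\in L^0_{++}$ is so small that $\beta_i$, $\beta_i\alpha(u_i)$, $\|g_i\|_q$ and $|\ip{g_i}{b}|$ are all at most $2^{-i-1}$. The sequence $(g_i)$ is free.

Give $\Theta=[0,1]^{\mathbb N}$ the product topology and the product Lebesgue measure, and put
\[
u^\theta=u_0+\sum_{i\ge1}\theta_ig_i,\qquad\theta\in\Theta .
\]
The partial sums are $L^0$--convex combinations of the $u_i$. Hence $\ip{u^\theta}{x}\le\rho(x)+\alpha(u_0)+1$ for $x\in X$, and $u^\theta\in C$. Since $\ip{u^\theta}{b}\ge1/2$ and $\ip vb=0$, the pair $(u^\theta,v)$ is free.

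\emph{Step 2: a random monotone set.} For $x\in X$ define the $\ell^1$--valued random element
\[
\xi(x)=(\xi_{-1},\xi_0,\xi_1,\dots)=(\ip vx,\ip{u_0}{x},\ip{g_1}{x},\dots).
\]
Apply Lemma \ref{support} in $Z=\R^2\times\Theta\times\ell^1$ to all pairs $(B,(\mu,\lambda,\theta,\xi(x)))$ such that $\lambda,\mu\in L^0$, $\theta\in\Theta$, and $\lambda u^\theta+\mu v$ supports $\rho$ at $x$ on $B$. This gives closed sets $\Lambda(\omega)$. By \eqref{mono}, outside one null set any two points of $\Lambda(\omega)$ that come from the countable subfamily satisfy
\begin{equation}\label{mono2}
(\mu-\mu')(\xi_{-1}-\xi'_{-1})+(\lambda-\lambda')(\xi_0-\xi_0')
+\sum_{i\ge1}(\lambda\theta_i-\lambda'\theta_i')(\xi_i-\xi_i')\ge0 .
\end{equation}
The left side is continuous on $Z\times Z$, so \eqref{mono2} holds for any two points of $\Lambda(\omega)$. On the null set, redefine $\Lambda$ to be empty.

Let $\Lambda_k(\omega)$ be the part of $\Lambda(\omega)$ where $1/k\le|\lambda|\le k$, $|\mu|\le k$ and $\|\xi\|_{\ell^1}\le k$. Put
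\[
\Gamma_{N,k}(\omega,\theta)=\overline{\{(\xi_1,\dots,\xi_N):(\mu,\lambda,\theta,\xi)\in\Lambda_k(\omega)\}},
\]
and let $\Gamma^\delta_{N,k}(\omega,\theta)$ be its open $\delta$--neighborhood. By Proposition \ref{known}(6), the set of $(\omega,\theta,z)$ with $z\in\Gamma^\delta_{N,k}(\omega,\theta)$ is measurable for the completed product measure. For the same reason, its section at any fixed $(\theta,z)$ belongs to $\F$. Thus (a) and (c) hold with $u=u^\theta$, for every $\theta$.

\emph{Step 3: the choice of $\theta$.} Fix $N$, $k$, $\omega$ and $(\theta_i)_{i>N}$. To each point of $\Lambda_k(\omega)$ with this tail, associate the vectors
\[
s=(\mu,\lambda,\lambda\theta_1,\dots,\lambda\theta_N),\qquad
\sigma=\Big(\xi_{-1},\ \xi_0+\sum_{i>N}\theta_i\xi_i,\ \xi_1,\dots,\xi_N\Big)
\]
of $\R^{N+2}$. Inequality \eqref{mono2} reads $(s-s')\cdot(\sigma-\sigma')\ge0$. Therefore
\[
|s-s'|^2+|\sigma-\sigma'|^2\le|(s+\sigma)-(s'+\sigma')|^2 .
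\]
Since $|\lambda|\ge1/k$, the point $(\theta_1,\dots,\theta_N,\xi_1,\dots,\xi_N)\in\R^{2N}$ is a Lipschitz function of $s+\sigma$, which ranges over a bounded subset of $\R^{N+2}$. The Lipschitz constant and the bound depend only on $N$ and $k$. So, for $\delta\le1$, these points are covered by $O(\delta^{-N-2})$ balls of radius $\delta$, and their $\delta$--neighborhood in $\R^{2N}$ has volume $O(\delta^{N-2})$. Integrating over the tail and over $\omega$ gives
\[
\int_\Omega\int_\Theta\operatorname{vol}_N\Gamma^\delta_{N,k}(\omega,\theta)\,d\theta\,dP\le c_{N,k}\,\delta^{N-2}.
\]
Consequently $\sum_j2^{j(N-3)}\operatorname{vol}_N\Gamma^{2^{-j}}_{N,k}$ is integrable. By Fubini's theorem there is one $\theta$ for which all these sums are almost surely finite. Fix it and put $u=u^\theta$. Almost surely $\operatorname{vol}_N\Gamma^\delta_{N,k}=O(\delta^{N-3})$. A maximal $2\delta$--separated subset of $\Gamma_{N,k}$ therefore has $O(\delta^{-3})$ points, which proves (b).
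\end{proof}

With $u$ and $v$ as in Proposition \ref{thin}, put $Sx=(\ip ux,\ip vx)$ and
\[
m(\tau)=\bigwedge\{\rho(x):x\in X,\ Sx=\tau\},\qquad\tau\in(L^0)^2 .
\]
The function $m$ is $L^0$--convex. By Lemma \ref{gram}, \eqref{lip} and \eqref{dual}, there is $K\in L^0_{++}$ with
\begin{equation}\label{m}
\tau_1-\alpha(u)\le m(\tau)\le K|\tau|,\qquad|m(\tau)-m(\tau')|\le K|\tau-\tau'| .
\end{equation}
We now remove the optimizers without changing $m$.

\begin{theorem}\label{module}
In the setting of Proposition \ref{thin}, suppose that $\rho$ has property {\rm(U)}. There is a closed submodule $M_0\subset X$ with the following properties.
\begin{enumerate}[(1)]
\item $\bigwedge\{\rho(x):x\in M_0,\ Sx=\tau\}=m(\tau)$ for every $\tau\in(L^0)^2$.
\item If $x\in M_0$, $\lambda,\mu\in L^0$ and $\lambda u+\mu v$ supports $\rho$ at $x$ on $B$, then $Sx=0$ on $B\cap(\lambda\ne0)$.
\end{enumerate}
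\end{theorem}

\begin{proof}
Choose $x_n\in X$ such that $\rho(x_n)\le m(Sx_n)+1/n$ and the $Sx_n$ are constants that run through every point of $\mathbb Q^2$ infinitely often. Put $\Gamma_N=\{0\}\cup\bigcup_k\Gamma_{N,k}$.

\emph{Step 1: the generators.} Starting from $\eta_0=1$, we construct $e_n\in X$, $\phi_n\in Y$ and $\eta_n\in L^0_{++}$ such that:
\begin{enumerate}[(i)]
\item $\ip{\phi_i}{e_j}=\delta_{ij}$ for $i,j\le n$;
\item $(|Se_n|+|T_{n+4}e_n|)\,\|\phi_n\|_q\le2^{-n}\eta_{n-1}$;
\item almost surely, $\sum_{j\le n}c_jT_{n+4}e_j\notin\Gamma_{n+4}$ for all $c\in\R^n\setminus\{0\}$.
\end{enumerate}
Once $e_n$ is chosen, we set
\begin{equation}\label{eta}
\eta_n=\eta_{n-1}\wedge\inf_{c\in\R^n,\ |c|\ge1/n}
\operatorname{dist}\Big(\sum_{j\le n}c_jT_{n+4}e_j,\ \Gamma_{n+4,n}\Big).
\end{equation}
This is measurable by (a). It is positive because, by (iii), the linear map $c\mapsto\sum c_jT_{n+4}e_j$ is injective, and so sends $\{|c|\ge1/n\}$ to a closed set that misses the compact set $\Gamma_{n+4,n}$.

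Suppose the first $n-1$ steps are done, and write $Q_jx=\sum_{i\le j}\ip{\phi_i}{x}e_i$. For an $r\in L^0_{++}$ to be fixed below, let $\ell$ be given by (U) for the functionals $u,v,g_1,\dots,g_{n+4},\phi_1,\dots,\phi_{n-1}$. For $b\in X$ with $|b|\le1$, put
\begin{equation}\label{z}
z_n=(1-\tfrac1n)x_n+\tfrac1n(\ell+b),\qquad e_n=z_n-Q_{n-1}z_n .
\end{equation}
Each functional $\zeta$ in the list satisfies $|\ip{\zeta}{z_n}|\le|\ip{\zeta}{x_n}|+1+\|\zeta\|_q$. So there is $K_1\in L^0_{++}$, independent of $r$, $\ell$ and $b$, with
\[
|Se_n|+|T_{n+4}e_n|\le K_1,\qquad\|e_n\|_p\ge r/n-K_1 .
\]
For $r>nK_1$, let $\psi\in Y$ be obtained by centering $\sgn(e_n)|e_n|^{p-1}/\|e_n\|_p^p$. Then $\ip{\psi}{e_n}=1$ and $\|\psi\|_q\le2/\|e_n\|_p$. The element $\phi_n=\psi-\sum_{j<n}\ip{\psi}{e_j}\phi_j$ gives (i), and
\[
\|\phi_n\|_q\le\frac{2\big(1+\sum_{j<n}\|e_j\|_p\|\phi_j\|_q\big)}{r/n-K_1}.
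\]
Fix $r$ so large that (ii) holds for every admissible $b$, and fix the corresponding $\ell$.

It remains to choose $b$. Consider
\[
D(\omega)=\R\,\Gamma_{n+4}(\omega)+\operatorname{span}\{T_{n+4}e_j(\omega):j<n\}\subset\R^{n+4}.
\]
This is a countable union of Lipschitz images of the sets $(\{0\}\cup\Gamma_{n+4,k})\times[-k,k]^n$. By (b), each image is covered by $O(\delta^{-n-3})$ balls of radius $\delta$. So $D(\omega)$ is almost surely Lebesgue null. Its graph is measurable for the completed product measure by Proposition \ref{known}(6).

Let $J$ and $K_2$ be given by Lemma \ref{gram} for $g_1,\dots,g_{n+4}$, and take $b=Js/K_2$ with a constant $s$ in the unit ball of $\R^{n+4}$. The contribution of $b$ to $T_{n+4}z_n$ is $s/(nK_2)$. By Fubini's theorem, some $s$ gives $T_{n+4}z_n\notin D$ almost surely, and hence $T_{n+4}e_n\notin D$. This is (iii) for $c_n\ne0$. For $c_n=0$, (iii) follows from the previous step by deleting the last coordinate. The induction is complete.

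Let $M_0$ be the closed submodule generated by all the $e_n$. It contains all the $z_n$.

\emph{Step 2: proof of (2).} If $x$ is a finite combination of the $e_j$, then $x-Q_nx=\sum_{j>n}\ip{\phi_j}{x}e_j$. Since $(\eta_j)$ is nonincreasing, (ii) gives
\begin{equation}\label{tail}
|S(x-Q_nx)|+|T_{n+4}(x-Q_nx)|\le2^{-n}\eta_n\|x\|_p .
\end{equation}
By continuity this holds for all $x\in M_0$.

Now let $x$ be as in (2), and fix $\omega\in B\cap(\lambda\ne0)$ outside a null set. For all large $n$ we have $2^{-n}\|x\|_p<1$ and, by (c), $T_{n+4}x\in\Gamma_{n+4,n}$ at $\omega$. By \eqref{tail}, $T_{n+4}Q_nx$ is then at distance less than $\eta_n$ from $\Gamma_{n+4,n}$. So \eqref{eta} forces $|(\ip{\phi_j}{x})_{j\le n}|<1/n$. Letting $n\to\infty$ shows that every $\ip{\phi_j}{x}$ vanishes at $\omega$. Then $SQ_nx(\omega)=0$ for all $n$, and \eqref{tail} gives $Sx(\omega)=0$.

\emph{Step 3: proof of (1).} By \eqref{z}, convexity and \eqref{lip}, $\rho(z_n)\le(1-\frac1n)\rho(x_n)+\frac2n$. Along the indices with $Sx_n=\tau_0\in\mathbb Q^2$ we therefore have $Sz_n\to\tau_0$ and $\limsup\rho(z_n)\le m(\tau_0)$. By \eqref{m} and pasting, for every $\tau'\in(L^0)^2$ and every real $\varepsilon>0$ there is $z\in M_0$ with
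\[
|Sz-\tau'|<\varepsilon,\qquad\rho(z)\le m(\tau')+\varepsilon .
\]
Apply this to the four points $\tau'=\tau+(\pm\varepsilon,\pm\varepsilon)$. The four vectors $Sz-\tau$ lie in the four open quadrants. An $L^0$--convex combination of the upper two has first coordinate zero, and so does one of the lower two. Combining these two in turn gives $z\in M_0$ with $Sz=\tau$ and $\rho(z)\le m(\tau)+(2K+1)\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\section{Optimization in an arbitrary market}\label{s4}

Fix a risk--free return $r^f\in L^0_{++}$. A \emph{kernel} is an element $y\in\LL q$ with $y>0$ and $E[y\,|\,\F]=1$. It is \emph{nowhere risk--neutral} if $\|y-1\|_q>0$. A \emph{market} is a pair $(M,y)$, where $y$ is a kernel and $M$ is a closed submodule of $\LL p$ containing $1$. The price of $x\in M$ is $\pi(x)=\ip yx/r^f$, and $x$ is a \emph{return} if $\pi(x)=1$. This is the setting of \cite[Section 4]{Guo19}, with arbitrage excluded by the kernel.

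\begin{problem}\label{prob}
Given a target $w\in L^0$, minimize $\rho$ over
\[
G_w=\{x\in M:\pi(x)=1,\ E[x\,|\,\F]=w\}.
\]
\end{problem}

Write $\val(w)=\bigwedge_{x\in G_w}\rho(x)$, with value $+\infty$ if $G_w$ is empty. We call $\rho$ \emph{solvable} in the market if Problem \ref{prob} has a solution for every $w$ with $\val(w)\in L^0$. Targets that are infeasible, or for which the risk is unbounded below, thus do not count as failures. Centering gives
\begin{equation}\label{center}
G_w=w+\{x\in M\cap X:\ip{1-y}{x}=w-r^f\},\qquad\rho(w+x)=\rho(x)-w .
\end{equation}

The two main results are as follows.

\begin{theorem}\label{main}
Let $1\le p<\infty$. For a conditional convex risk measure $\rho$ on $\LL p$, the following are equivalent.
\begin{enumerate}[(1)]
\item $\rho$ is solvable in every market.
\item $\rho$ is locally of finite rank, and it is solvable in every market whose payoff module is finitely generated.
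\end{enumerate}
\end{theorem}

\begin{theorem}\label{strong}
Let $\rho$ be nowhere of finite rank and let $\varepsilon\in L^0_{++}$. Assume that $1<p<\infty$, or more generally that $\rho$ has property {\rm(U)}.
\begin{enumerate}[(1)]
\item For every nowhere risk--neutral kernel $y$ there is a market $(M,y)$ in which $\val(w)\in L^0$ for all $w\in L^0$, and
\[
\rho(x)>\val(w)\ge\rho(r^f)+(w-r^f)\quad\text{almost surely}
\]
for all $w\ge r^f+\varepsilon$ and all $x\in G_w$.
\item Suppose $\rho$ is also strictly risk averse. There is a market $(M,y)$ with $y\ge1-\varepsilon$ and $\|y-1\|_q\le\varepsilon$ in which, for all $w\in L^0$, we have $\val(w)\in L^0$ and
\[
\rho(x)>\val(w)\quad\text{on }(w\ne r^f),\qquad x\in G_w .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{strong}]
By Lemma \ref{Up}, property (U) holds in either case.

(1) Apply Proposition \ref{thin} and Theorem \ref{module} with $v=1-y$. With $K$ from \eqref{m}, put $\kappa=K+2+\alpha(u)/\varepsilon$ and
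\[
M=L^0+\{x\in M_0:\ip ux=\kappa\ip vx\}.
\]
This module is closed because centering is continuous. Write $t=w-r^f$. By \eqref{center} and Theorem \ref{module}(1), $\val(w)=m(\kappa t,t)-w\in L^0$.

Let $t\ge\varepsilon$. Then \eqref{m} gives
\[
m(\kappa t,t)\ge\kappa t-\alpha(u)\ge(K+2)t>m(0,t).
\]
In particular $\val(w)\ge2t-w=\rho(r^f)+t$. Let $(\lambda,\mu)$ be a subgradient of $m$ at $(\kappa t,t)$. Since $m(0,t)\ge m(\kappa t,t)-\lambda\kappa t$, we have $\lambda>0$.

Suppose $x\in M_0$ satisfies $Sx=(\kappa t,t)$, and let $B=(\rho(x)=m(\kappa t,t))$. For every $x'\in X$,
\[
\rho(x')\ge m(Sx')\ge\rho(x)+\ip{\lambda u+\mu v}{x'-x}\quad\text{on }B .
\]
By Theorem \ref{module}(2), $Sx=0$ on $B$. Since $t>0$, the set $B$ is null.

(2) Take any $v\in Y$ with $\|v\|_q>0$, which exists by Lemma \ref{free}, and the corresponding $u$ and $M_0$. Put
\[
\varepsilon'=\varepsilon/(1+\varepsilon+\|u\|_q),\qquad y=1-\varepsilon'u,\qquad M=L^0+M_0 .
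\]
Since $u\le1$, $y$ is a kernel with the stated bounds. The function $m_1(s)=\bigwedge_{s'\in L^0}m(s,s')$ is $L^0$--convex, and it is finite and Lipschitz by \eqref{m}. By Theorem \ref{module}(1), $\val(w)=m_1(s)-w$ with $s=(w-r^f)/\varepsilon'$.

Let $\lambda$ be a subgradient of $m_1$ at $s$. Suppose $x\in M_0$ satisfies $\ip ux=s$, and let $B=(\rho(x)=m_1(s))\cap(s\ne0)$. As above, $\lambda u$ supports $\rho$ at $x$ on $B$. Since $Sx\ne0$ on $B$, Theorem \ref{module}(2) gives $\lambda=0$ on $B$. Hence $\rho(x)\le\rho(0)=0$ on $B$. But $\|x\|_p>0$ on $B$, so strict risk aversion shows that $B$ is null.
\end{proof}

For $p=1$ the proof of Lemma \ref{Up} breaks down. In that case we derive property (U) from solvability itself, by means of the random James theorem.

Below, \emph{passing to} a non--null set $B\in\F$ means replacing $(\Omega,P)$ by $(B,P(\cdot\,|\,B))$. Solvability in every market is inherited, because a market and a target on $B$ extend to $\Omega$ by taking $M=L^0$, $y=1$ and $w=r^f$ off $B$.

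\begin{lemma}\label{U1}
Let $p=1$. If $\rho$ is nowhere of finite rank and solvable in every market, then it has property {\rm(U)}.
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_k\in Y$. Enlarging the family, we may assume $\zeta_1\in C$. The set
\[
H=\{x\in X:\rho(x)\le1,\ |\ip{\zeta_i}{x}|\le1\ (i\le k)\}
\]
is closed, $L^0$--convex and $\sigma$--stable. By pasting, it suffices to show that $\bigvee_{x\in H}\|x\|_1=\infty$. If this fails, pass to the set where the supremum is finite.

Take $A_n$ from Lemmas \ref{free} and \ref{small}, and put $c=(1+2\sum_i\|\zeta_i\|_\infty)^{-1}$. The sets
\[
H_n=\Big\{x\in H:x=-c\text{ outside }\bigcup_{j\ge n}A_j\Big\}
\]
are closed, $L^0$--convex and decreasing, and $H_n$ contains $c(I_{A_n}/P(A_n\,|\,\F)-1)$. By the Borel--Cantelli lemma a common point would equal $-c$, which is not in $X$. So Proposition \ref{known}(4) gives $g\in Y$ such that $s=\bigvee_{x\in H}\ip gx\in L^0_+$ is attained by no element of $H$. On $(s=0)$ it is attained by $0$. Passing to $(s>0)$, we may assume $s>0$.

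Put $Tx=(\ip gx,\ip{\zeta_1}{x},\dots,\ip{\zeta_k}{x})$. By pasting and Proposition \ref{known}(5), there are $x_n\in H$ with $Tx_n\to(s,\tau)$ almost surely, where $|\tau_i|\le1$. By Lemma \ref{gram} and \eqref{lip}, the elements $x_n'=x_n+J((s,\tau)-Tx_n)$ satisfy $Tx'_n=(s,\tau)$ and $\limsup\rho(x_n')\le1$. Therefore
\[
\tau_1-\alpha(\zeta_1)\le\bigwedge\{\rho(x):x\in X,\ Tx=(s,\tau)\}\le1 .
\]
Now let $\varepsilon=(1+\|g\|_\infty)^{-1}$ and
\[
M=L^0+\{x\in X:s\ip{\zeta_i}{x}=\tau_i\ip gx\ (i\le k)\},\qquad
y=1-\varepsilon g,\qquad w=r^f+\varepsilon s .
\]
Then $(M,y)$ is a market, and $G_w=w+\{x\in X:Tx=(s,\tau)\}$ by \eqref{center}. By solvability, the infimum above is attained at some $x$. This $x$ lies in $H$ and satisfies $\ip gx=s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1)$\Rightarrow$(2). Suppose $\rho$ is not locally of finite rank. By exhaustion we can pass to a non--null set on which it is nowhere of finite rank. There it has property (U), by Lemma \ref{Up} or Lemma \ref{U1}. Lemma \ref{free} gives $u_0\in C$ with $\|u_0\|_q>0$, so $1-u_0/2$ is a nowhere risk--neutral kernel. Theorem \ref{strong}(1) then contradicts solvability.

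(2)$\Rightarrow$(1). Let $(M,y)$ be a market and let $\val(w)\in L^0$. Pick $x_0\in G_w$ with $\rho(x_0)\in L^0$. Suppose $\zeta_1,\dots,\zeta_k$ determine $\rho$ on $B$, and put
\[
Tx=(\ip1x,\ip yx,\ip{\zeta_1}{x},\dots,\ip{\zeta_k}{x}).
\]
The submodule $T(M)$ is $\sigma$--stable, so it is generated by some $Tx_1,\dots,Tx_d$ with $x_j\in M$. Let $M'$ be generated by $1,x_0,\dots,x_d$. It is closed by Lemma \ref{gram}. In the market $(M',y)$ the value at $w$ lies between $\val(w)$ and $\rho(x_0)$, so it is attained at some $x^*$.

For any $x\in G_w$ there is $x'\in M'$ with $Tx'=Tx$. Then $x'\in G_w$, and $\rho(x^*)\le\rho(x')=\rho(x)$ on $B$. Thus $x^*$ is optimal in $(M,y)$ on $B$. Pasting over countably many sets $B$ that cover $\Omega$ gives a solution.
\end{proof}

\begin{example}
The class in Theorem \ref{main} contains nonlinear risk measures. Let $\zeta$ be a column of elements of $Y$ with $|\zeta|\le1$, and put
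\[
\rho(x)=-E[x\,|\,\F]+|E[\zeta x\,|\,\F]|.
\]
By Proposition \ref{known}(5), Problem \ref{prob} reduces to a finite dimensional least squares problem, so $\rho$ is solvable in every market.

Finite rank alone is not sufficient. For a single $\zeta\in Y$ with $|\zeta|\le1$ and $\|\zeta\|_q>0$, take
\[
\rho(x)=-E[x\,|\,\F]+\ln\tfrac12(1+e^{\ip\zeta x}).
\]
Its finite infimum is not attained when $M$ is generated by $1$ and $\zeta$, $y=1$ and $w=r^f$.
\end{example}

\begin{remark}
Let the model space be nowhere finitely generated, and let $\rho$ be the entropic risk measure with $p>1$, or $V_\beta$ with $p=2$. In the market constructed for Theorem \ref{strong}(2), $\rho$ also has no minimum over all returns. For $V_\beta$, this is Problem 4.5 of \cite{Guo19}.

Indeed, a minimizer $x$ would solve Problem \ref{prob} for its own mean. This forces $E[x\,|\,\F]=r^f$, and hence $\rho(x)\ge-r^f$. On the other hand, Lemma \ref{gram} gives $b\in X$ with $\ip ub=1$ and $\|b\|_\infty\in L^0$. Both risk measures satisfy $m_1(s)\le\rho(sb)\le K's^2$ for some $K'\in L^0_{++}$. So $\val(r^f+t)<-r^f$ for small $t\in L^0_{++}$, a contradiction.
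\end{remark}

We return to the random ball of \cite{Guo19}. At the targets where Theorem \ref{strong} gives nonexistence, the ball always binds. This also gives uniqueness, which \cite[Theorem 4.12]{Guo19} proved for the entropic risk measure by a different argument.

\begin{corollary}
Let $1<p<\infty$ and $\val(w)\in L^0$, and suppose $\rho(x)>\val(w)$ for all $x\in G_w$. Let $r\in L^0_{++}$ be such that $\{x\in G_w:\|x\|_p\le r\}$ contains a point of finite risk. Then $\rho$ has exactly one minimizer $x_r$ on this set, and $\|x_r\|_p=r$. Moreover, if $z_n\in G_w$ and $\rho(z_n)\to\val(w)$ almost surely, then $\|z_n\|_p\to\infty$ almost surely.
\end{corollary}

\begin{proof}
A minimizer $x_r$ exists by \cite[Theorem 4.11]{Guo19}. There is $x\in G_w$ with $\rho(x)<\rho(x_r)$. On $(\|x_r\|_p<r)$, a small step from $x_r$ towards $x$ stays in the ball and lowers the risk, so this set is null. The midpoint of two minimizers is a minimizer and hence also has norm $r$. Strict convexity of $|\cdot|^p$ shows that the two coincide. Finally, for each integer $k\ge0$, locality gives $\rho(z_n)\ge\rho(x_{r+k})>\val(w)$ on $(\|z_n\|_p\le r+k)$. This proves the last assertion.
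\end{proof}

\section{Optimization of law invariant criteria}\label{s5}

In this section $1<p<\infty$. The \emph{risky set} of a payoff $x$ is $(\|x-E[x\,|\,\F]\|_p>0)$.

\begin{definition}
A market is \emph{totally inefficient} if for every return $x$ there are a return $x'$, a random variable $\tilde x$ with the same conditional law as $x$, and $c\in L^0_+$ with $c>0$ on the risky set of $x$, such that $x'\ge\tilde x+c$.
\end{definition}

In such a market, $E[x'\,|\,\F]\ge E[x\,|\,\F]+c$ and $\rho(x')\le\rho(x)-c$ for every monotone, cash invariant $\rho$ that depends only on the conditional law. So no risky return of finite risk is mean--risk efficient. Neither convexity nor continuity is needed, and value at risk is included. Likewise, no risky return attains a finite maximal conditional expected utility, for any strictly increasing utility function. When $p=2$, conditional variance still has a minimizer on every nonempty $G_w$.

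One linear constraint is enough to make a complete market totally inefficient.

\begin{theorem}\label{codim}
Let $y$ be a kernel whose conditional law given $\F$ is almost surely atomless. There is $v\in Y$ such that the market $(\{x\in\LL p:\ip vx=0\},y)$ is totally inefficient.
\end{theorem}

\begin{proof}
Write $F_x$ and $F_x^{-1}$ for conditional distribution and quantile functions, suppressing $\omega$. Then $U=F_y(y)$ is uniform and independent of $\F$, $y=F_y^{-1}(U)$, and $F_y^{-1}$ is strictly increasing. Put
\[
\Psi(s)=\int_s^1F_y^{-1}(t)^q\,dt,\qquad
v_0=y\,\Psi(U)^{-1/(2q)},\qquad v=v_0-E[v_0\,|\,\F].
\]
Since $E[v_0^q\,|\,\F]=2\Psi(0)^{1/2}$, we have $v\in Y$. Given $\F$, $v$ is a strictly increasing function of $U$, and $v/y\to\infty$ as $U\to1$.

Let $x$ be a return with risky set $B$, and put $\tilde x=F_x^{-1}(1-U)$. Apply the Hardy--Littlewood inequality and its equality case \cite[Appendix A.3]{FS11} to the conditional law of $(x,y)$. This gives $d:=\ip{y}{x-\tilde x}\ge0$, and $x=\tilde x$ on $(d=0)$. Since $v$ is strictly increasing and $\tilde x$ is nonincreasing in $U$, we have $\ip v{\tilde x}<0$ on $B$. As $\ip vx=0$, it follows that $d>0$ on $B$. Off $B$ we have $\tilde x=x$.

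For $s\in L^0$ with $0<s<1$, put
\[
h=\frac{-\ip v{\tilde x}}{\ip v{I_{(U>s)}}}\,I_{(U>s)}\ge0 .
\]
Then $\ip v{\tilde x+h}=0$, and $\ip yh\to0$ as $s\to1$. By pasting, choose $s$ with $\ip yh\le d/2$. Now take $c=d-\ip yh$ and $x'=\tilde x+h+c$.
\end{proof}

For a lognormal kernel, as in the Black--Scholes model, the same proof works with $v=y^2-E[y^2\,|\,\F]$.

Total inefficiency also arises from dynamic trading in one stock. Let $\F$ be trivial and $r^f=1$. Let $W$ be a Brownian motion on $[0,1]$ generating the $\sigma$--algebra $\mathcal G$, let $U=\Phi(W_1)$ with $\Phi$ the normal distribution function, and let $Z$ be uniform on $(0,1)$ and independent of $W$. Fix $a\in(1/p,1)$ and $\varepsilon=(1-a)/4$. For a nondecreasing function $k:(0,1)\to[1,\infty)$, put
\[
f(s,z)=\sgn(z-\tfrac12)+\varepsilon s+\varepsilon\min\{(1-z)^{-a},k(s)\}.
\]
Write $\bar f(s)=E[f(s,Z)]$, which lies in $(0,\frac12]$, and $\sigma(s)=\|f(s,Z)-\bar f(s)\|_p$. Then
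\[
\sigma(s)\ge E[f(s,Z)\sgn(Z-\tfrac12)]\ge1 .
\]
Since $(1-Z)^{-a}\notin L^p$, we can choose $k$ so that $\int_s^1\sigma(t)^p\,dt=\infty$ for every $s<1$.

The stock price is $\exp(W_t-t/2)$ on $[0,1]$. In one further period it earns the rate of return $R=f(U,Z)>-1$. By martingale representation, the terminal values of the self--financing wealth processes with supremum norm in $L^p$ form the space
\[
M=\{\xi+\vartheta R\in L^p:\ \xi,\vartheta\text{ are }\mathcal G\text{--measurable}\},
\]
and the initial capital is $E[\xi]$.

\begin{theorem}\label{stock}
The space $M$ is closed in $L^p$, its prices are given by a kernel with values in $[\frac12,\frac32]$, and this market is totally inefficient.
\end{theorem}

\begin{proof}
For $x=\xi+\vartheta R\in M$ we have $E[x\,|\,\mathcal G]=\xi+\vartheta\bar f(U)$ and $\|x-E[x\,|\,\mathcal G]\|_p=\|\vartheta\sigma(U)\|_p$. Hence $\|x\|_p$ is equivalent to $\|\xi\|_p+\|\vartheta\sigma(U)\|_p$, and $M$ is closed. The variable
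\[
y=1-\sgn(Z-\tfrac12)\,\frac{\bar f(U)}{E[R\sgn(Z-\frac12)\,|\,U]}
\]
lies in $[\frac12,\frac32]$ and satisfies $E[y\,|\,\mathcal G]=1$ and $E[yR\,|\,\mathcal G]=0$. So $E[yx]=E[\xi]$.

It suffices to find, for each nonconstant $x\in M$, a strictly cheaper element of $M$ whose quantile function is at least that of $x$. Adding the saving $c$ in cash then gives $x'$, and the quantile coupling gives $\tilde x$.

The law and the price of $x$ depend only on the law $\nu$ of $(U,\xi,\vartheta)$. The Brownian bridge is $\mathcal G$--measurable and independent of $U$. Therefore every law on $(0,1)\times\R^2$ with uniform first marginal is the law of such a triple.

\emph{Case 1: $P(\vartheta>0)>0$.} For some $s_0<1$ and $\vartheta_0>0$, the law $\nu$ charges
\[
D_1=\{(s,\xi,\vartheta):s\le s_0,\ \vartheta_0\le\vartheta\le1/\vartheta_0\}.
\]
Fix $s_1\in(s_0,1)$ and put $\eta=\varepsilon\vartheta_0(s_1-s_0)$. Since $\vartheta\sigma(U)\in L^p$ and $\int_{s_1}^1\sigma^p=\infty$, for some $s_2<1$ the law $\nu$ also charges
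\[
D_2=\{(s,\xi,\vartheta):s_1\le s\le s_2,\ |\vartheta|\le\eta\}.
\]
Take measures $\nu_1,\nu_2\le\nu$ of equal positive mass, carried by $D_1$ and $D_2$. Draw $(s,\xi,\vartheta)$ and $(s',\xi',\vartheta')$ independently from their normalizations, and an independent uniform $Z'$. Replace the part $\nu_1+\nu_2$ of $\nu$ by the laws, with the same masses, of
\[
(s',\ \xi-\varepsilon\vartheta(s'-s),\ \vartheta)\qquad\text{and}\qquad
(s,\ \xi'+\vartheta'f(s',Z'),\ 0).
\]
The first marginal is unchanged. Since $f(s',z)\ge f(s,z)+\varepsilon(s'-s)$, the first new triple pays at least as much as the first old one. The second new triple has the same payoff law as the second old one. Per unit of mass, the price changes by at most $-\eta+\eta/2<0$. The new payoff is in $L^p$ because $f$ is bounded for $s\le s_2$.

\emph{Case 2: $\vartheta\le0$.} Here $E[x]\le E[\xi]$. Take a $\mathcal G$--measurable uniform $Z'$ independent of $U$, and put $x_-=F_x^{-1}(Z'/2)$ and $x_+=F_x^{-1}(1-Z'/2)$. On $(U>\frac12)$ let $\xi'=F_x^{-1}(Z')$ and $\vartheta'=0$. On $(U\le\frac12)$ let
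\[
\vartheta'=\tfrac12(x_+-x_-)\ge0,\qquad
\xi'=\tfrac12(x_++x_-)-\varepsilon U\vartheta' .
\]
On the latter set $R$ is bounded, and $\xi'+\vartheta'R$ is at least $x_+$ if $Z>\frac12$ and at least $x_-$ if $Z<\frac12$. So $\xi'+\vartheta'R$ belongs to $M$ and dominates a variable with the law of $x$. Its price is $E[x]-\varepsilon E[U\vartheta']$, which is less than $E[\xi]$ because $x$ is not constant.
\end{proof}

\end{document}
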